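# A Short Proof of the Performance Bound for the Softmax Bellman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing max with softmax in the Bellman operator can destroy the contraction property. Song, Parr, and Carin (2019) nevertheless showed that (i) the resulting Q-functions eventually lie within an explicit distance of the optimal one, and (ii) their deviation from standard Q-iteration is exponentially small in the inverse temperature. We derive both statements from one elementary lemma, which compares the softmax backup of one Q-function directly with the max backup of another. The proof needs no preliminary bound on the softmax iterates. It gives (i) with the original constant for every initialization, and (ii) with an exponent that does not depend on the temperature. Small examples show that this exponent is sharp.

## 1. Introduction

Q-iteration converges because the Bellman operator is a contraction. Its softmax variant need not be one (Littman, 1996), and can have several fixed points (Asadi & Littman, 2017). The main theorem of Song et al. (2019, Theorem 3) limits the resulting error. Part (I) confines the limit points of softmax Q-iteration to an explicit interval below the optimal Q-function. Part (II) states that the softmax iterates approach the standard ones exponentially fast in the inverse temperature $\tau$.

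The original proof, like the later analysis of Pan et al. (2020), compares the max and the softmax of the *same* Q-function. That difference is governed by the action gaps of the softmax iterates, which creates two tasks. For part (I), these gaps must be bounded from above, and this takes a separate analysis of the iterates. For part (II), the positive gaps must be bounded from below as $\tau$ grows. The original proof treats them as constants, although they vary with $\tau$.

We avoid both tasks by comparing the softmax of $Q$ with the max of a reference function $U$, lowered by $\|U-Q\|$. Only the gaps of $U$ then appear, and we may choose $U$ independently of $\tau$. Choosing the optimal Q-function gives part (I). Choosing the standard iterates gives part (II).

Section 2 fixes notation, and Section 3 states the lemma and the theorem. Section 4 explains the form of the exponential bound, and Section 5 compares the proofs. Related work and conclusions follow in Sections 6 and 7. The whole proof of the theorem is Section A1 of the Supplemental Material.

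## 2. Background and Notation

Consider a finite Markov decision process (MDP) with $m\ge2$ actions, transition kernel $P$, reward function $R$, and discount factor $\gamma\in(0,1)$. As in Song et al. (2019, Corollary A2), we take $|R|\le R_{\max}$. The standard Bellman operator is

$$
\mathcal TQ(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a'),
$$

and the optimal Q-function $Q^*$ is its fixed point.

**Notation.** We write $\|\cdot\|$ for the supremum norm, and inequalities between functions hold entrywise. We set

$$
Q_{\max}=\frac{R_{\max}}{1-\gamma},\qquad K=\frac{\gamma(m-1)}{1-\gamma},\qquad M=\max\{Q_{\max},\|Q_0\|\},
$$

where $Q_0$ is the initial Q-function. Since $\|\mathcal TU\|\le R_{\max}+\gamma\|U\|$ for every $U$,

$$
\|Q^*\|\le Q_{\max}\qquad\text{and}\qquad\|\mathcal T^kQ_0\|\le M\quad\text{for all }k. \tag{1}
$$

## 3. The Softmax Bellman Operator

For $\tau\ge0$, the softmax Bellman operator is

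$$
\mathcal T_{\rm soft}Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\mathrm{sm}_\tau\big(Q(s',\cdot)\big),
\qquad
\mathrm{sm}_\tau(y)=\frac{\sum_a y_ae^{\tau y_a}}{\sum_a e^{\tau y_a}}.
$$

We first state the one-step comparison on which the theorem rests.

**Definition 1.** The *action gaps* of a Q-function $U$ are $\delta_U(s,a)=\max_{a'}U(s,a')-U(s,a)$. The smallest positive gap is denoted by $\Delta(U)$. If all gaps vanish, we set $\Delta(U)=\infty$, with $e^{-\infty}=0$.

**Lemma 2.** *Let $U$ and $Q$ be any two Q-functions.*

*(a) If $Q\le U+c$ for a constant $c$, then $\mathcal T_{\rm soft}Q\le\mathcal TU+\gamma c$.*

*(b) Let $\varepsilon=\|U-Q\|$ and $D\ge2\|U\|$. Then*

$$
\|\mathcal TU-\mathcal T_{\rm soft}Q\|\le\gamma\varepsilon+\gamma(m-1)\beta,
$$

*where $\beta$ is any one of the following, with $\tau>0$ in the last two:*

$$
\text{(B1)}\ \ \max\Big\{\frac1{\tau+2},\frac D{1+e^\tau}\Big\},\qquad
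\text{(B2)}\ \ \frac1\tau,\qquad
\text{(B3)}\ \ De^{2\tau\varepsilon-\tau\Delta(U)}.
$$

### 3.1. Performance Bound for $\mathcal T_{\rm soft}$

Iterating Lemma 2 gives the theorem of Song et al. (2019), with the constants in part (II) made explicit.

**Theorem 3.** *Let $Q_0$ be arbitrary.*

*(I) For all $\tau\ge0$ and all $(s,a)$,*

$$
\limsup_{k\to\infty}\mathcal T_{\rm soft}^kQ_0(s,a)\le Q^*(s,a)
$$

*and*

$$
\liminf_{k\to\infty}\mathcal T_{\rm soft}^kQ_0(s,a)\ge Q^*(s,a)-\frac{\gamma(m-1)}{1-\gamma}\max\Big\{\frac1{\tau+2},\frac{2Q_{\max}}{1+e^\tau}\Big\}.
$$

*(II) For all $\tau>0$ and $k\ge1$,*

$$
0\le\mathcal T^kQ_0-\mathcal T_{\rm soft}^kQ_0\le2MKe^{2K}\,e^{-\tau\Delta_k},
$$

*where $\Delta_k=\min_{0\le j<k}\Delta(\mathcal T^jQ_0)$ is positive and does not depend on $\tau$.*

The theorem assumes neither that the softmax iterates converge nor that optimal actions are unique. As the original statement requires, part (II) is proved without the bound in part (I). The estimate that Song et al. display for part (II), in terms of the gaps of the softmax iterates, is also recovered in Section A2.

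Finiteness of the state space is needed only to ensure $\Delta_k>0$. The inequalities remain valid for countably many states, if $R$ and $Q_0$ are bounded and $\Delta(U)$ is read as an infimum.

If each state has a unique optimal action, then $\Delta(\mathcal T^jQ_0)\to\Delta(Q^*)>0$. In that case $\inf_k\Delta_k>0$, and part (II) is uniform in $k$. With ties, $\Delta_k$ can tend to zero, but the limiting error is still exponentially small.

**Corollary 4.** *For all $Q_0$ and $\tau>0$,*

$$
\limsup_{k\to\infty}\|Q^*-\mathcal T_{\rm soft}^kQ_0\|\le2Q_{\max}Ke^{2K}\,e^{-\tau\Delta(Q^*)}.
$$

## 4. Why This Form of the Exponential Bound?

The original part (II) is stated in words, so it is natural to ask whether a stronger reading could hold. The next result rules out three candidates. It is not used in the proof of Theorem 3.

**Proposition 5.** *The following hold already for $m=2$.*

*(I) In some MDP, neither $\Delta_k$ in Theorem 3 nor $\Delta(Q^*)$ in Corollary 4 can be replaced by a larger exponent, whatever the constant prefactor.*

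*(II) In some MDP, there are no $C,c>0$ such that $\|\mathcal T^kQ_0-\mathcal T_{\rm soft}^kQ_0\|\le Ce^{-c\tau}$ for all $k$ and $\tau$.*

*(III) For each $\gamma\ge7/8$, there is an MDP with $Q_{\max}=1$ in which any valid constant prefactor for Corollary 4 is at least $\frac12e^{K/4}$.*

In particular, the exponent in Theorem 3 must in general depend on $k$.

## 5. A Comparison for the Proofs

Table 1 lists the steps that change.

**Table 1.** The two proofs of Theorem 3.

| | Song et al. (2019) | This paper |
|---|---|---|
| Quantities compared | max and softmax of $Q$ | max of $U$, softmax of $Q$ |
| Preliminary bound on softmax iterates | a lemma and a corollary | none |
| Passage to $k$ steps | two inductions, using order and shift properties of $\mathcal T$ | iterate Lemma 2 |
| Passage to $Q^*$ | convergence of $\mathcal T^kQ_0$ | take $U=Q^*$ |
| Initial values | in $[R_{\min},R_{\max}]$ | arbitrary |
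| Gap in the exponent | varies with $\tau$ | independent of $\tau$ |

The shortest related argument we know is that of Pan et al. (2020). It combines the triangle inequality, the contraction property of $\mathcal T$, and the entropy bound $\max_a y_a-\mathrm{sm}_\tau(y)\le(\log m)/\tau$. The resulting bound improves on part (I) for many parameter values. However, it does not give the constant of part (I) for all small $\tau$, and its rate $1/\tau$ does not give part (II).

## 6. Related Work

The closest work is Song et al. (2019). The function $t/(1+e^{\tau t})$ and the split at $t=1$ behind (B1) come from their proof. Our change is to apply that function to distances from a lowered reference value, in place of the action gaps of $Q$. A bound of order $1/\tau$ between max and softmax, as in (B2), appears in O'Donoghue et al. (2017), and Jeong and Lee (2024) use such a bound for Boltzmann Q-learning. Summing one-step errors geometrically is standard in approximate dynamic programming (Bertsekas & Tsitsiklis, 1996).

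Exponential rates are also known in neighboring settings. Müller and Cayci (2024) obtain them for the error of entropy regularization, through a gradient flow. Lu et al. (2026) bound the distance between the softmax fixed point and the optimal solution by $Ce^{-\tau\Delta(Q^*)}$ in average-reward MDPs, under irreducibility and an identification assumption. Corollary 4 is a discounted counterpart that covers all limit points of the iteration. Upgrading a polynomial rate to an exponential one through the action gap, as we do with (B2) and (B3), is an idea used for natural policy gradient by Khodadadian et al. (2021). Our proofs invoke none of these results.

## 7. Conclusion and Future Work

Both parts of the performance bound follow from a single comparison between a softmax backup and a reference max backup. The comparison moves the action gaps onto a function that does not depend on the temperature, which shortens the proof and justifies the exponential rate. We have not optimized the dependence of the prefactor $e^{2K}$ on the number of actions, and leave this to future work.

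---

# Supplemental Material

## A1. Proof for Performance Bound

**Proof of Lemma 2.** Part (a) holds because a weighted average of $Q(s',\cdot)$ is at most $\max_{a'}U(s',a')+c$.

For part (b), fix a state $s$ and a maximizer $a^*$ of $U(s,\cdot)$. Put $v=U(s,a^*)-\varepsilon$ and $t_a=v-Q(s,a)$. Since $|U-Q|\le\varepsilon$,

$$
\delta_U(s,a)-2\varepsilon\le t_a\le\delta_U(s,a). \tag{A1}
$$

In particular, $t_{a^*}\le0$. The softmax weights are proportional to $e^{-\tau t_a}$, so

$$
v-\mathrm{sm}_\tau\big(Q(s,\cdot)\big)
=\sum_a\frac{t_ae^{-\tau t_a}}{\sum_be^{-\tau t_b}}
\le\sum_{a:\,t_a>0}\frac{t_a}{1+e^{\tau t_a}}. \tag{A2}
$$

Here we dropped the nonpositive terms, and kept in each remaining denominator only $e^{-\tau t_a}$ and $e^{-\tau t_{a^*}}\ge1$.

The last sum has at most $m-1$ terms. By (A1), each has $\delta_U(s,a)>0$, so $t=t_a$ satisfies $\Delta(U)-2\varepsilon\le t\le D$. Each term is therefore at most $\beta$:

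- (B1): If $t\le1$, then $1+e^{\tau t}\ge2+\tau t\ge(\tau+2)t$. If $t>1$, the term is at most $D/(1+e^\tau)$.
- (B2): We have $1+e^{\tau t}\ge\tau t$.
- (B3): The term is at most $De^{-\tau t}\le De^{2\tau\varepsilon-\tau\Delta(U)}$.

Thus $\max_aU(s,a)-\mathrm{sm}_\tau(Q(s,\cdot))\le\varepsilon+(m-1)\beta$ at every state. Averaging over next states gives $\mathcal TU-\mathcal T_{\rm soft}Q\le\gamma\varepsilon+\gamma(m-1)\beta$. By part (a), this difference is also at least $-\gamma\varepsilon$. ∎

**Proof of Theorem 3.** For a reference function $U_0$, write $U_k=\mathcal T^kU_0$, $Q_k=\mathcal T_{\rm soft}^kQ_0$, and $\varepsilon_k=\|U_k-Q_k\|$. Apply Lemma 2 to $(U_j,Q_j)$ for $j=0,\dots,k-1$, with the choice $\beta_j$ at step $j$. Summing the geometric series gives

$$
Q_k\le U_k+\gamma^k\varepsilon_0,
\qquad
\varepsilon_k\le\gamma^k\varepsilon_0+K\max_{j<k}\beta_j. \tag{A3}
$$

(I) Take $U_0=Q^*$, so that $U_k=Q^*$ for all $k$. By (1), we may use (B1) with $D=2Q_{\max}$. Letting $k\to\infty$ in (A3) gives both bounds.

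(II) Take $U_0=Q_0$, so that $\varepsilon_0=0$ and $Q_k\le U_k$. By (1), we may use $D=2M$. With (B2), inequality (A3) gives $\tau\varepsilon_j\le K$ for every $j$. With (B3), it then gives $\varepsilon_k\le2MKe^{2K-\tau\Delta_k}$. ∎

## A2. Proofs for the Additional Results

**Proof of Corollary 4.** Take $U_0=Q^*$ and $D=2Q_{\max}$, and fix $n$. By (A3) with (B2), $\tau\varepsilon_j\le\tau\gamma^n\varepsilon_0+K$ for all $j\ge n$. Applying (A3) with (B3) to the iteration started at $Q_n$ gives

$$
\limsup_{k\to\infty}\varepsilon_k\le2Q_{\max}K\exp\big(2\tau\gamma^n\varepsilon_0+2K-\tau\Delta(Q^*)\big).
$$

Now let $n\to\infty$. ∎

**The estimate in terms of the softmax gaps.** When $U=Q=Q_j$, we have $t_a=\delta_{Q_j}(s,a)$ in (A2). Hence $\|\mathcal TQ_j-\mathcal T_{\rm soft}Q_j\|\le\gamma\zeta_j$, where

$$
\zeta_j=\max_s\sum_a\frac{\delta_{Q_j}(s,a)}{1+\exp[\tau\delta_{Q_j}(s,a)]}.
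$$

For $U_0=Q_0$, the contraction property of $\mathcal T$ gives $\varepsilon_{j+1}\le\gamma\varepsilon_j+\gamma\zeta_j$. Therefore

$$
\mathcal T^kQ_0-\mathcal T_{\rm soft}^kQ_0\le\frac{\gamma(1-\gamma^k)}{1-\gamma}\max_{j<k}\zeta_j.
$$

This is the estimate in the original proof of part (II), with the maximum over states and iterations written out.

**Proof of Proposition 5.** We again write $Q_k=\mathcal T_{\rm soft}^kQ_0$.

(I) Take one state and two actions, with rewards $0$ and $-d<0$, and let $Q_0=R$. Then $\mathcal T^kQ_0=Q^*=R$, so $\Delta_k=\Delta(Q^*)=d$. The softmax iterates are $Q_k=R-\varepsilon_k$, where $\varepsilon_0=0$ and $\varepsilon_{k+1}=\gamma\varepsilon_k+\gamma d/(1+e^{\tau d})$. Hence

$$
\varepsilon_k=\frac{K(1-\gamma^k)\,d}{1+e^{\tau d}}.
$$

This has exact order $e^{-\tau d}$, both for fixed $k\ge1$ and in the limit $k\to\infty$.

(II) Take $\gamma=1/2$, $Q_0=0$, and four states $s_0,s_1,s_2,s_3$. The states $s_2$ and $s_3$ are absorbing, and pay $1$ and $0$ respectively under both actions. At $s_1$, the first action pays $0$ and leads to $s_2$, while the second pays $1$ and leads to $s_3$. At $s_0$, both actions pay $0$ and lead to $s_1$.

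The two iterations agree outside $s_0$, and $Q_k(s_1,\cdot)=(1-2^{1-k},\,1)$ for $k\ge1$. For $\tau=2^{k-1}$ the gap at $s_1$ equals $1/\tau$, so

$$
\mathcal T^{k+1}Q_0(s_0,a)-\mathcal T_{\rm soft}^{k+1}Q_0(s_0,a)=\frac1{2(1+e)\tau}.
$$

For any $C,c>0$, this exceeds $Ce^{-c\tau}$ once $k$ is large.

(III) Take $Q_0=0$ and two states. At the first state $s$, one action pays $1-\gamma$ and stays at $s$. The other pays $0$ and leads to the second state, which is absorbing with zero rewards. Then $Q^*(s,\cdot)=(1,0)$ and $Q_{\max}=\Delta(Q^*)=1$. The only entry of $Q_k$ that can be nonzero is the value $q_k$ of staying, which satisfies

$$
q_{k+1}=1-\gamma+\frac{\gamma q_k}{1+e^{-\tau q_k}}.
$$

Set $\tau=1/(4(1-\gamma))$, so that $\tau\ge2$. Since $1/(1+e^{-1})<3/4$, the condition $0\le q_k\le1/\tau$ implies

$$
0\le q_{k+1}\le\frac1{4\tau}+\frac3{4\tau}=\frac1\tau.
$$

Thus $\|Q^*-Q_k\|\ge1-1/\tau\ge1/2$ for all $k$. A bound $Ce^{-\tau}$ on the limiting error therefore forces $C\ge\frac12e^\tau\ge\frac12e^{K/4}$. ∎
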